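\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\xs}{\tilde{x}^*}
\newcommand{\proj}{\mathrm{proj}_\lambda}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof of the Stochastic ADMM \\ for Byzantine-Robust Distributed Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the stochastic alternating direction method of multipliers (ADMM) that Lin, Li and Ling designed for distributed learning with Byzantine workers. Their main theorem bounds the mean squared error after $k$ iterations by $O(1/k)+O(\lambda^2q^2)$, where $\lambda$ is the penalty parameter and $q$ counts the Byzantine workers. We give a short, self-contained proof. One inequality for a gradient step and one for a projection produce a potential that can increase only at times when the desired bound already holds. The potential is therefore bounded above, and the theorem follows. The argument needs no auxiliary ADMM variables, no co-coercivity, no estimate of the gap between the master's and the workers' stepsizes, and no division of the iterations into phases. It also admits a wider range of stepsizes and gives a smaller constant in the asymptotic learning error.
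\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In federated learning, a master trains a model with the help of workers who keep their data to themselves. The master cannot verify what the workers compute, so a faulty or hostile worker can steer the training. The Byzantine model \cite{Lamport} captures this threat by letting an unknown set of workers collude and choose their messages freely.

Lin, Li and Ling \cite{LLL} proposed a stochastic alternating direction method of multipliers (ADMM) that tolerates such workers even when the data are heterogeneous. Their main theorem states that the last iterate approaches a neighborhood of the optimal solution at the rate $O(1/k)$. Its proof draws on five lemmas and ends with a two-phase analysis of a contraction recursion. Our aim is to prove the same theorem, for the same algorithm and stepsizes, by a much shorter argument.

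\textbf{Related works}. The analyses closest to ours fall into two groups. Among \textit{penalty-based robust methods}, robust stochastic aggregation (RSA) \cite{RSA} limits the influence of each worker through a total variation (TV) norm penalty, and \cite{Peng} carries this approach over to decentralized networks. The ADMM of \cite{LLL} solves the same penalized problem as RSA. The recent work \cite{Dong} obtains an $O(1/k)$ rate, up to an error floor, for a different algorithm with smooth penalties and compressed messages. From \cite{RSA,LLL} we borrow the treatment of the Byzantine messages as a bounded perturbation that strong convexity absorbs.

Among \textit{stochastic primal-dual methods without attacks}, \cite{Ouyang} proves an $O(\log k/k)$ rate for stochastic ADMM under strong convexity, and \cite{Azadi} removes the logarithm by weighted averaging. The work \cite{Deng} gives nonergodic rates for a variant with a growing penalty parameter. The nearest in technique is \cite{Qiao}, whose one-step inequality also combines a bounded dual domain with distances weighted by inverse stepsizes. It concerns averaged iterates on a compact primal domain, with a single primal stepsize, no dual extrapolation and no adversary. Inverse-stepsize weights are standard in primal-dual analysis \cite{CP,PC}, and our estimate of a gradient step is the usual three-point argument of stochastic approximation \cite{Lan}. We are not aware of a proof of the theorem of \cite{LLL} other than the original one.

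\textbf{Our contributions}. We simplify the analysis in three places.

(i) We weight the error of each node by its own inverse stepsize. The terms coupling the master to the workers then telescope, although their stepsizes differ.

(ii) We obtain the dual estimate by testing the projection inequality at a single midpoint. This removes the auxiliary variables of ADMM and their optimality conditions from the proof.

(iii) We replace the contraction recursion by the observation that a shifted potential never increases to a value above a fixed level. This covers all iterations at once and improves the asymptotic constant.

\section{Problem Formulation}
\label{sec:problem}

A master, indexed by $0$, communicates with $m$ workers. The regular workers form a set $\cR$ of size $r$, and the Byzantine workers form a set $\cB$ of size $q=m-r$. Write $\cN=\{0\}\cup\cR$. The master holds a regularizer $f_0$, and worker $i\in\cR$ has the cost $f_i(x)=\E[F(x,\xi_i)]$ with $\xi_i\sim\mathcal{D}_i$. The target of learning is
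\begin{equation}\label{eq:goal}
\xs=\arg\min_{\tilde{x}\in\mathbb{R}^d}~\sum_{i\in\cN}f_i(\tilde{x}).
\end{equation}
In \cite{RSA,LLL}, each node keeps its own copy $x_i$ of the model, and disagreement is charged a TV norm penalty with weight $\lambda>0$:
\begin{equation}\label{eq:tv}
\min_{\{x_i\}}~\sum_{i\in\cN}f_i(x_i)+\lambda\sum_{i\in\cR}\|x_i-x_0\|_1 .
\end{equation}
We denote the solution of \eqref{eq:tv} by $\{x_i^*\}$. Throughout, a prime denotes a gradient, $\|\cdot\|$ is the Euclidean norm, and $\proj$ is the Euclidean projection onto the box $\Lambda=[-\lambda,\lambda]^d$.

\section{Algorithm Reformulation}
\label{sec:algorithm}

We first recall the algorithm, and then put the updates of all the nodes in a common form.

\textbf{Stochastic ADMM}. Algorithm 1 of \cite{LLL} has a parameter $\beta>0$. It starts from given primal variables $x_i^0$ and dual variables $\eta_i^{-1},\eta_i^0\in\Lambda$, and for $k\ge0$ computes
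\begin{align}
x_i^{k+1}&=x_i^k-\alpha_i^k\big(F'(x_i^k,\xi_i^k)+2\eta_i^k-\eta_i^{k-1}\big), \quad i\in\cR, \label{eq:xi}\\
x_0^{k+1}&=x_0^k-\alpha_0^k\Big(f_0'(x_0^k)-\sum_{i\in\cR\cup\cB}(2\eta_i^k-\eta_i^{k-1})\Big), \label{eq:x0}\\
\eta_i^{k+1}&=\proj\Big(\eta_i^k+\frac{\beta}{2}(x_i^{k+1}-x_0^{k+1})\Big), \quad i\in\cR. \label{eq:eta}
\end{align}
A Byzantine worker $j$ may choose any $\eta_j^{k+1}\in\Lambda$, using everything that has happened so far. A message outside $\Lambda$ would expose its sender.

\textbf{Centering at the optimum}. Set $\eta_i^*=-f_i'(\xs)$ for $i\in\cR$. By \eqref{eq:goal}, $f_0'(\xs)=\sum_{i\in\cR}\eta_i^*$. Define the dual error, the gradient noise and the Byzantine input by
\[
p_i^k=2\eta_i^k-\eta_i^{k-1}-\eta_i^*,\qquad
\zeta_i^k=F'(x_i^k,\xi_i^k)-f_i'(x_i^k),\qquad
b^k=\sum_{j\in\cB}(2\eta_j^k-\eta_j^{k-1}).
\]
Then \eqref{eq:xi} and \eqref{eq:x0} are both perturbed gradient steps:
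\begin{equation}\label{eq:common}
x_i^{k+1}=x_i^k-\alpha_i^k\big(f_i'(x_i^k)-f_i'(\xs)+w_i^k\big),\qquad
w_i^k=\begin{cases}p_i^k+\zeta_i^k, & i\in\cR,\\[2pt] -\sum_{l\in\cR}p_l^k-b^k, & i=0.\end{cases}
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}

We work under the three assumptions of \cite{LLL}.

\begin{assumption}[\textbf{Strong convexity}]\label{as:sc}
For each $i\in\cN$, $f_i$ is $\mu_i$-strongly convex with $\mu_i>0$.
\end{assumption}

\begin{assumption}[\textbf{Lipschitz continuous gradients}]\label{as:lip}
For each $i\in\cN$, $f_i'$ is $L_i$-Lipschitz.
\end{assumption}

\begin{assumption}[\textbf{Bounded variance}]\label{as:var}
For each $i\in\cR$, the sample $\xi_i^k\sim\mathcal{D}_i$ is independent of the past. For all $x$, we have $\E[F'(x,\xi_i)]=f_i'(x)$ and $\E\|F'(x,\xi_i)-f_i'(x)\|^2\le\delta_i^2$.
\end{assumption}

Only two textbook facts are needed. First, Assumptions \ref{as:sc} and \ref{as:lip} give the quadratic bounds
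\begin{equation}\label{eq:quad}
\frac{\mu_i}{2}\|y-x\|^2\le B_i(y,x):=f_i(y)-f_i(x)-\langle f_i'(x),y-x\rangle\le\frac{L_i}{2}\|y-x\|^2 .
\end{equation}
Second, the projection onto the convex set $\Lambda$ satisfies
\begin{equation}\label{eq:proj}
\langle y-\proj(y),\,\proj(y)-z\rangle\ge0,\qquad y\in\mathbb{R}^d,~z\in\Lambda .
\end{equation}

\subsection{Main Results}

Let $\lambda_0=\max_{i\in\cR}\|f_i'(\xs)\|_\infty$, so that $\lambda\ge\lambda_0$ means exactly that every $\eta_i^*$ lies in $\Lambda$. The following lemma is due to \cite{RSA}. Its only role here is to identify the points $x_i^*$ in the theorem with $\xs$.

\begin{lemma}[\textbf{Exact penalty}]\label{lem:exact}
Under Assumptions \ref{as:sc} and \ref{as:lip}, if $\lambda\ge\lambda_0$, then $x_i^*=\xs$ for all $i\in\cN$.
\end{lemma}
\begin{proof} See \ref{app:exact}. \end{proof}

\begin{theorem}[\textbf{$O(1/k)$-convergence}]\label{thm:main}
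Let Assumptions \ref{as:sc}--\ref{as:var} hold, and take $\lambda\ge\lambda_0$, $\beta>0$ and $0<c<\mu:=\min_{i\in\cN}\mu_i$. Run \eqref{eq:xi}--\eqref{eq:eta} with
\[
\alpha_0^k=\min\Big\{\frac1{ck+m\beta},A_0\Big\},\qquad
\alpha_i^k=\min\Big\{\frac1{ck+\beta},A_i\Big\},\quad i\in\cR,
\]
where $0<A_i\le1/(\mu_i+L_i)$ for all $i\in\cN$. Then there is a constant $C$, independent of $k$ and of the attack, such that
\begin{equation}\label{eq:main}
\E\|x_0^k-x_0^*\|^2+\sum_{i\in\cR}\E\|x_i^k-x_i^*\|^2\le\frac{C}{k}+\frac{9d}{\mu\mu_0}\lambda^2q^2,\qquad k\ge1 .
\end{equation}
\end{theorem}
\begin{proof} See \ref{app:main}, where \eqref{eq:C} gives an explicit value of $C$. \end{proof}

This contains Theorem 1 of \cite{LLL}. Indeed, put $\gamma_i=\mu_iL_i/(\mu_i+L_i)$, which is less than $\mu_i$. That theorem uses stepsizes of the above form under the stronger condition $c<\min_i\gamma_i$. Its proof gives the asymptotic learning error $9d\lambda^2q^2/(c_0\gamma_0)$ for a constant $c_0\le\min_i\gamma_i$. The last term of \eqref{eq:main} is strictly smaller when $q>0$, and both vanish when $q=0$.

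\subsection{Comparison with the Original Proof}

The proof in \cite{LLL} seeks a contraction for the Lyapunov function
\[
V^k=\sum_{i\in\cN}\E\|x_i^k-x_i^*\|^2+\frac2\beta\sum_{i\in\cR}\alpha_i^{k-1}\E\|\eta_i^{k-1}-\eta_i^*\|^2 .
\]
The second sum is $O(1/k)$ because $\Lambda$ is bounded, so Theorem \ref{thm:main} bounds $V^k$ as well. Three parts of the original argument become unnecessary.

\textbf{Unequal stepsizes}. In $V^k$, the dual error $p_i^k$ is paired with $\alpha_i^k(x_i^k-\xs)-\alpha_0^k(x_0^k-\xs)$. This product is split into three terms, and the gap $\alpha_i^k-\alpha_0^k$ must be tracked afterwards. With inverse-stepsize weights, $p_i^k$ is paired with $x_i^k-x_0^k$, the very vector that drives \eqref{eq:eta}. We never compare the stepsizes of two nodes.

\textbf{Auxiliary variables}. The dual estimate in \cite{LLL} rests on the closed-form solution of an ADMM subproblem, the optimality conditions of the split problem, and a subgradient argument (Lemmas 2, 3 and 5 there). A separate sign estimate then handles the extrapolation. Lemma \ref{lem:dual} below reaches the same inequality by one use of \eqref{eq:proj}.

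\textbf{The contraction}. In \cite{LLL}, every part of $V^k$ has to contract, including the dual part, for which there is no strong convexity. The recursion is then solved by a geometric sum up to a switching time $k_0$, followed by an induction in the style of Chung \cite{Chung}. We only need the dual part to be bounded. We conclude with the familiar fact that a sequence is bounded above if each of its increases ends below a fixed level.

Appendix C of \cite{LLL} also prints explicit constants for the transient term. We give our own constant instead, because the printed ones do not hold for all admissible parameters.

\begin{example}
Take $d=1$, $m=r=2$, $f_i(x)=x^2/2$ for all $i$, and exact gradients. Let $\lambda=1$, $\beta=10$, $c=1/4$ and $A_i=1/2$. Start from $x_0^0=R$ with all other variables zero. Then $k_0=0$ and $c_0=1/2$ in the notation of \cite{LLL}, and the printed bound gives $V^1\le\frac34R^2+O(1)$ as $R\to\infty$. However, $x_0^1=\frac{19}{20}R$, so $V^1>0.9R^2$.
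\end{example}

The cause is that the master's stepsize can lie below its cap for $k\le k_0$. This affects only the constants, and not the statement of Theorem 1 of \cite{LLL}.

\section{Conclusions}
\label{sec:conclusions}

We gave a short proof that the Byzantine-robust stochastic ADMM of \cite{LLL} has mean squared error $O(1/k)+O(\lambda^2q^2)$. The proof adds one primal and one dual inequality and observes that the resulting potential is bounded above. It applies to every $c<\mu$ and bounds the asymptotic learning error by $9d\lambda^2q^2/(\mu\mu_0)$, independently of $c$ and $\beta$.

\appendix

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

Since $\eta_i^*\in\Lambda$, we have $\lambda\|x_i-x_0\|_1\ge\langle\eta_i^*,x_i-x_0\rangle$. The objective of \eqref{eq:tv} is therefore at least $\sum_{i\in\cN}\big(f_i(x_i)-\langle f_i'(\xs),x_i\rangle\big)$. This lower bound is uniquely minimized when all $x_i=\xs$, and there it equals the objective. \qed

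\section{Supporting Lemmas}\label{app:lemmas}

From now on the hypotheses of Theorem \ref{thm:main} are in force. Write $e_i^k=x_i^k-\xs$ and $t_i^k=1/\alpha_i^k$. All we use about the stepsizes is
\begin{equation}\label{eq:steps}
t_i^k\ge\max\{ck,\ \mu_i+L_i\}\qquad\text{and}\qquad t_i^{k+1}\le t_i^k+c .
\end{equation}

\begin{lemma}[\textbf{Primal step}]\label{lem:primal}
For $i\in\cN$ and $k\ge0$,
\[
(t_i^k+\mu_i)\|e_i^{k+1}\|^2\le(t_i^k-\mu_i)\|e_i^k\|^2-2\langle w_i^k,e_i^k\rangle+\frac{\|w_i^k\|^2}{t_i^k-L_i}.
\]
\end{lemma}
\begin{proof}
Let $g=f_i'(x_i^k)-f_i'(\xs)$ and $\Delta=e_i^k-e_i^{k+1}$. By \eqref{eq:quad},
\[
2\langle g,e_i^{k+1}\rangle=2B_i(\xs,x_i^k)+2B_i(x_i^{k+1},\xs)-2B_i(x_i^{k+1},x_i^k)
\ge\mu_i\|e_i^k\|^2+\mu_i\|e_i^{k+1}\|^2-L_i\|\Delta\|^2 .
\]
By \eqref{eq:common}, $g=t_i^k\Delta-w_i^k$, so also
\[
2\langle g,e_i^{k+1}\rangle=t_i^k\big(\|e_i^k\|^2-\|e_i^{k+1}\|^2-\|\Delta\|^2\big)-2\langle w_i^k,e_i^k\rangle+2\langle w_i^k,\Delta\rangle .
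\]
Compare the two lines and use $2\langle w_i^k,\Delta\rangle-(t_i^k-L_i)\|\Delta\|^2\le\|w_i^k\|^2/(t_i^k-L_i)$.
\end{proof}

\begin{lemma}[\textbf{Dual step}]\label{lem:dual}
For $i\in\cR$ and $k\ge1$,
\[
\beta\langle p_i^k,x_i^k-x_0^k\rangle\ge\|\eta_i^k-\eta_i^*\|^2-\|\eta_i^{k-1}-\eta_i^*\|^2 .
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:proj} with $y=\eta_i^{k-1}+\frac\beta2(x_i^k-x_0^k)$ and the midpoint $z=\frac12(\eta_i^{k-1}+\eta_i^*)\in\Lambda$. Since $\proj(y)=\eta_i^k$ and $\eta_i^k-z=\frac12p_i^k$, we obtain
\[
\beta\langle p_i^k,x_i^k-x_0^k\rangle\ge2\langle p_i^k,\eta_i^k-\eta_i^{k-1}\rangle
=\|\eta_i^k-\eta_i^*\|^2-\|\eta_i^{k-1}-\eta_i^*\|^2+3\|\eta_i^k-\eta_i^{k-1}\|^2 . \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\rho=9d\lambda^2q^2/(\mu\mu_0)$, and define
\[
D^k=\sum_{i\in\cN}\E\|e_i^k\|^2,\qquad
h^k=\frac2\beta\sum_{i\in\cR}\E\|\eta_i^{k-1}-\eta_i^*\|^2,\qquad
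U^k=\sum_{i\in\cN}t_i^k\,\E\|e_i^k\|^2+h^k-ck\rho .
\]
By Lemma \ref{lem:exact}, the claim is $D^k\le\rho+C/k$. By \eqref{eq:steps}, $U^k\ge ck(D^k-\rho)$. It therefore suffices to bound $U^k$ from above.

All dual variables lie in $\Lambda$, so $\|p_i^k\|\le4\lambda\sqrt d$, $\|b^k\|\le3q\lambda\sqrt d$ and $h^k\le H:=8rd\lambda^2/\beta$. Since $\zeta_i^k$ has mean zero given the past,
\[
\sum_{i\in\cN}\E\|w_i^k\|^2\le\sigma^2:=\big((4r+3q)^2+16r\big)d\lambda^2+\sum_{i\in\cR}\delta_i^2 .
\]
In particular, \eqref{eq:common} and Assumption \ref{as:lip} show that every $D^k$ is finite.

\medskip
\noindent{\bf Step 1.} We bound the increment of $U^k$ for $k\ge1$. Using $\E\langle\zeta_i^k,e_i^k\rangle=0$, then Lemma \ref{lem:dual} and $2\langle b^k,e_0^k\rangle\le\mu_0\|e_0^k\|^2+\|b^k\|^2/\mu_0$, we get
\begin{equation}\label{eq:cross}
-2\sum_{i\in\cN}\E\langle w_i^k,e_i^k\rangle
=-2\sum_{i\in\cR}\E\langle p_i^k,x_i^k-x_0^k\rangle+2\E\langle b^k,e_0^k\rangle
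\le h^k-h^{k+1}+\mu_0\E\|e_0^k\|^2+\mu\rho .
\end{equation}
With $\kappa=2+\max_{i\in\cN}L_i/\mu_i$, the bounds \eqref{eq:steps} give
\[
t_i^k+\mu_i\ge t_i^{k+1}+\mu-c
\qquad\text{and}\qquad
c(k+1)\le(t_i^k-L_i)+(\mu_i+L_i)\le\kappa\,(t_i^k-L_i).
\]
Now sum Lemma \ref{lem:primal} over $i\in\cN$, take expectations and insert \eqref{eq:cross}. The term $\mu_0\E\|e_0^k\|^2$ cancels, and
\[
\sum_{i\in\cN}t_i^{k+1}\E\|e_i^{k+1}\|^2+h^{k+1}+(\mu-c)D^{k+1}
\le\sum_{i\in\cN}t_i^k\,\E\|e_i^k\|^2+h^k+\mu\rho+\frac{\kappa\sigma^2}{c(k+1)} .
\]
With $M=\kappa\sigma^2/\big(c(\mu-c)\big)$, this reads
\begin{equation}\label{eq:key}
U^{k+1}-U^k\le(\mu-c)\Big(\rho+\frac{M}{k+1}-D^{k+1}\Big).
\end{equation}

\medskip
\noindent{\bf Step 2.} Let $\tau=\max_{i\in\cN}t_i^0$, so that $t_i^k\le ck+\tau$. If $U^k>U^{k-1}$ for some $k\ge2$, then \eqref{eq:key} forces $D^k<\rho+M/k$, and hence
\[
U^k\le ck(D^k-\rho)+\tau D^k+H\le K:=cM+\tau(\rho+M)+H .
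\]
Thus every increase of the sequence ends at a value of at most $K$. It follows that $U^k\le\max\{U^1,K\}$ for all $k\ge1$, which proves \eqref{eq:main} with $C=\max\{U^1,K\}/c$. \qed

\medskip
\noindent\textbf{The constant in terms of the initial point}. Apply Lemma \ref{lem:primal} at $k=0$, with $t_i^0-L_i\ge\mu_i$ and $-2\langle w_i^0,e_i^0\rangle\le\mu_i\|e_i^0\|^2+\|w_i^0\|^2/\mu_i$. This gives $U^1\le\tau D^0+2\sigma^2/\mu+H$. Since $2\sigma^2/\mu\le cM$, one may take
\begin{equation}\label{eq:C}
C=M+\frac{\tau\max\{D^0,\ \rho+M\}+H}{c}.
\end{equation}

\end{document}
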